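# Entanglement and secret-key-agreement capacities of weak bipartite interactions with local Markovian baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two finite-dimensional quantum systems interact through a Hamiltonian $gH$, while each is coupled to its own Markovian bath. We study the rates at which they can generate entanglement and secret key, given noiseless local memories and arbitrarily fast local operations and classical communication (LOCC). For fixed $H$ and fixed baths, we prove that these capacities obey one of four laws as $g\to0$: they are $\Theta(g)$, $\Theta(g^2\ln(1/g))$, $\Theta(g^2)$, or zero below a threshold. Three linear conditions on $H$ decide which law applies. The same law governs PPT-assisted entanglement generation and the strong converse capacities. At every coupling, the capacities vanish exactly when the evolution is a limit of LOCC channels. For LOCC assistance and vanishing error, we determine the linear coefficient, which is attained by local error correction. For product interactions with one noiseless side, we determine the coefficient of the logarithmic law as a semidefinite program.

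## I. Introduction

An interaction between two quantum systems can entangle them, while contact with their surroundings tends to undo this. When each system has its own Markovian bath, the competition is described by the generator

$$
\mathcal L_g=-ig[H,\cdot\,]+\sum_j\mathcal D[L_j]+\sum_k\mathcal D[M_k],\qquad
\mathcal D[J](\rho)=J\rho J^\dagger-\tfrac12\{J^\dagger J,\rho\}. \tag{1}
$$

Here $g>0$, the jump operators $L_j$ act on Alice's system $A$, and the $M_k$ act on Bob's system $B$. The parties may interrupt the evolution at will to correct errors, store quantum systems, and communicate classically. We ask how much entanglement they can produce per unit time, and how much key that is secret from an eavesdropper who holds both baths.

Without baths, the capacity is the largest rate of change of the entropy of entanglement [2–4], and it has a closed form for product Hamiltonians [5]. Noisy two-way channels were studied in [6]. Das, Bäuml, and Wilde [1] bounded their entanglement and key capacities by the bidirectional max-Rains information and max-relative entropy of entanglement, and further measures appear in [7]. These upper bounds leave open what a noisy interaction can actually achieve.

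The qualitative question of whether an open evolution entangles has a longer history. A short-time partial-transpose test was given in [8]. Sufficiently noisy interactions have been simulated by measurement and feedback [9–11], and the recovery of gravitational entanglement by error correction is studied in [12]. In metrology, the "Hamiltonian not in Lindblad span" condition decides whether error correction restores Heisenberg scaling [13, 14]. We use ideas from all of these works. To our knowledge, none of them determines the capacities of (1).

In this paper, we determine the order of growth of these capacities at weak coupling, for every finite-dimensional generator (1). Let $\mathsf A$ and $\mathsf B$ be the spaces of all operators on $A$ and $B$. Define the complex spans

$$
\mathsf K_A=\operatorname{span}\{I,L_j\},\qquad \mathsf S_A=\operatorname{span}\{X^\dagger Y:X,Y\in\mathsf K_A\},
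$$

and define $\mathsf K_B,\mathsf S_B$ in the same way. They give three nested spaces:

$$
\begin{aligned}
\mathsf U_0&=\mathsf K_A\otimes\mathsf K_B+\mathsf A\otimes I+I\otimes\mathsf B,\\
\mathsf U_1&=\mathsf K_A\otimes\mathsf B+\mathsf A\otimes\mathsf K_B,\\
\mathsf U_2&=\mathsf S_A\otimes\mathsf B+\mathsf A\otimes\mathsf S_B.
\end{aligned}
$$

Our main result, Theorem 3, states that as $g\to0$, with $H$ and the jump operators fixed,

$$
\text{capacity}=
\begin{cases}
0\ \text{ below a threshold}, & H\in\mathsf U_0,\\
\Theta(g^2), & H\in\mathsf U_1\setminus\mathsf U_0,\\
\Theta(g^2\ln(1/g)), & H\in\mathsf U_2\setminus\mathsf U_1,\\
\Theta(g), & H\notin\mathsf U_2.
\end{cases} \tag{2}
$$

This holds for LOCC-assisted entanglement and key, for PPT-assisted entanglement, and for the three strong converse capacities. In the third case, the bounds of [1] remain of order $g$ under fast control, so a different converse is needed. We obtain one by deforming the generator analytically until it is nearly separable.

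We also find the threshold exactly (Theorem 1). We find the linear coefficient for LOCC assistance and vanishing error (Theorem 2), and the logarithmic coefficient for product interactions with one noiseless side (Theorem 4).

The paper is organized as follows. Section II defines the protocols and collects basic tools. Section III characterizes zero capacity, and Section IV treats the linear term. Section V proves (2). Section VI gives exact coefficients for coherent access to a memory cell, and Section VII lists open questions.

## II. Preliminaries

### A. Notation and jump operators

All systems are finite-dimensional, and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\operatorname{Ad}_X(\rho)=X\rho X^\dagger$, and we omit identity tensor factors. The entropy of entanglement, distillable entanglement, and entanglement of formation are $E$, $E_D$, and $E_F$.

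A unitary mixing of one party's jump operators leaves (1) unchanged. Adding a scalar to a jump operator changes (1) only by a local Hamiltonian.

One redundant choice of jump operators will be useful. Suppose that Bob has $r$ of them, and put $M_0=I$. His *frame operators* $F_y$ are the nonzero members of the list

$$
\frac{M_\mu+i^qM_\nu}{\sqrt{8(r+1)}},\qquad 0\le\mu,\nu\le r,\quad 0\le q\le3. \tag{3}
$$

They satisfy $\sum_y\mathcal D[F_y]=\sum_k\mathcal D[M_k]$. By polarization, each map $\rho\mapsto M_\mu\rho M_\nu^\dagger$ is a linear combination of the $\operatorname{Ad}_{F_y}$, and the $F_y^\dagger F_y$ span $\mathsf S_B$. Alice's frame operators are defined likewise.

### B. Protocols and capacities

We use the protocols of [1], with interaction time in place of the number of channel uses. A $(T,K,\varepsilon)$ protocol starts from a product state. It contains finitely many periods of evolution $e^{t_i\mathcal L_g}$, with $\sum_it_i=T$. Before, between, and after these periods, the parties apply instantaneous LOCC channels to $AB$ and to noiseless local memories of arbitrary finite dimension.

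The final state $\omega$ must have squared fidelity at least $1-\varepsilon$ with a target. For entanglement generation, this is a maximally entangled state of Schmidt rank $K$. For secret key agreement, it is a private state with $K$ key values [17].

The capacities $Q$ and $P$ of these two tasks are the suprema of the rates $T^{-1}\ln K$ achievable as $T\to\infty$ with $\varepsilon\to0$. Allowing completely PPT-preserving channels in entanglement generation gives $Q_{\rm PPT}$. The strong converse capacities $\widetilde Q,\widetilde P,\widetilde Q_{\rm PPT}$ are the infima of the rates above which $\varepsilon\to1$. All six capacities lie between $Q$ and

$$
\widetilde C:=\max\{\widetilde P,\widetilde Q_{\rm PPT}\}.
$$

We use three standard facts.

**(F1)** There is a projector $\Pi$ with $\operatorname{Tr}\Pi\omega\ge1-\varepsilon$ and $\operatorname{Tr}\Pi\sigma\le K^{-1}\operatorname{Tr}\sigma$ for every separable $\sigma\ge0$ [17]. For a maximally entangled target, the second inequality holds for every PPT $\sigma\ge0$ [18].

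**(F2)** The hashing inequality gives $E_D\ge\max\{S(A),S(B)\}-S(AB)$ [19].

**(F3)** A two-qubit state with $|\rho_{11,00}|^2>\rho_{01,01}\rho_{10,10}$ is not PPT, and is therefore distillable [20]. Some protocol on finitely many copies then produces positive coherent information. By continuity and (F2), $E_D$ is bounded away from zero in a neighborhood of the state.

### C. Local codes and recycling of entanglement

The first lemma is the usual limit of fast error correction [13, 14].

**Lemma 1.** *Adding local Hamiltonians to (1) changes none of the capacities. Further, let $V_A$ be an isometry from a system $\bar A$ into $A$ and a memory. Let $\{R_l\}$ be the Kraus operators of a channel back to $\bar A$, with $R_0=V_A^\dagger$. Make a similar choice for Bob. The generator $\bar{\mathcal L}_g$ with*

$$
\bar H=(V_A\otimes V_B)^\dagger H(V_A\otimes V_B),
$$

*with jump operators $R_lL_jV_A$ for Alice, and with the analogous ones for Bob, has capacities no larger than those of $\mathcal L_g$.*

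**Proof.** Let $\mathcal E$ and $\mathcal R$ be the joint encoding and recovery channels. Completeness gives $R_lV_A=0$ for $l\ne0$. Hence $\mathcal R\mathcal E=\mathrm{id}$ and $\mathcal R\mathcal L_g\mathcal E=\bar{\mathcal L}_g$, so

$$
(\mathcal R\,e^{t\mathcal L_g/m}\,\mathcal E)^m\longrightarrow e^{t\bar{\mathcal L}_g}.
$$

Any fixed protocol for $\bar{\mathcal L}_g$ can thus be approximated arbitrarily well in the same interaction time. Interleaving local unitaries adds or removes local Hamiltonians in the same way. ∎

From now on, we take the original jump operators to be traceless and both partial traces of $H$ to vanish, unless a different form is specified. This affects neither the capacities nor membership in the spaces $\mathsf U_i$.

The next lemma is the recycling argument of [3].

**Lemma 2.** *Let $\psi$ be a pure state of $AB$ and the memories. If $\psi$ is a product state, or if $Q>0$, then*

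$$
tQ\ge E_D(e^{t\mathcal L_g}(\psi))-E(\psi). \tag{4}
$$

**Proof.** The product case is immediate. Otherwise, assume that the right side is positive, and fix a small $\delta>0$. Generate $n(E(\psi)+\delta)$ nats of entanglement in time $O(n)$. Then repeat $m$ times: dilute entanglement into $\psi^{\otimes n}$, evolve each copy for time $t$, and distill. Each cycle takes time $nt$ and gains $n(E_D-E(\psi)-2\delta)$ nats. For fixed $m$, the total error vanishes as $n\to\infty$. Now let $m\to\infty$ and $\delta\to0$. ∎

For nonzero linear functionals $f_A$ on $\mathsf A$ and $f_B$ on $\mathsf B$ that vanish on $I$, put

$$
h=(f_A\otimes f_B)(H),\qquad \alpha=\sum_j|f_A(L_j)|^2,\qquad \beta=\sum_k|f_B(M_k)|^2. \tag{5}
$$

**Lemma 3.** *After a positive rescaling of $f_A$ and $f_B$, there is a two-qubit generator $\bar{\mathcal L}_g$ of the form (1), with no larger capacities, such that $\langle11|\bar H|00\rangle=h$. The state $\rho=e^{t\bar{\mathcal L}_g}(|00\rangle\langle00|)$ satisfies*

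$$
\rho_{11,00}=-ight+O(t^2),\quad \rho_{10,10}=\alpha t+O(t^2),\quad \rho_{01,01}=\beta t+O(t^2). \tag{6}
$$

*If $\alpha=0$, all of Alice's jump operators annihilate $|0\rangle$. The same holds for Bob if $\beta=0$.*

**Proof.** Write $f_A(X)=\operatorname{Tr}Y^\dagger X$. Let $V_A|0\rangle$ be a maximally entangled vector $|\Phi\rangle$, and let $V_A|1\rangle$ be the normalization of $Y|\Phi\rangle$. These vectors are orthogonal. After rescaling, $\langle1|V_A^\dagger XV_A|0\rangle=f_A(X)$.

Apply Lemma 1 with a recovery that resets the complement of the code to $|0\rangle$. The new jump operators $\bar L$ satisfy $\sum|\langle1|\bar L|0\rangle|^2=\alpha$. Subtract scalars so that $\langle0|\bar L|0\rangle=0$. Do the same for Bob, and expand to first order in $t$. ∎

## III. Interactions with zero capacity

In this section, we show that a generator (1) either is simulated by LOCC or produces distillable entanglement. The proof combines the test of [8] with the feedback construction of [9–11]. A change of basis makes that construction applicable to arbitrary, possibly non-Hermitian, jump operators.

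**Definition 1 (Threshold coupling).** Define $g_c\in[0,\infty]$ by the semidefinite program

$$
\frac1{g_c}=\min\Big\{\|c\|:\ H=\sum_{j,k}c_{jk}L_j\otimes M_k\Big\},
$$

with $g_c=0$ if it is infeasible. Thus $g_c>0$ if and only if $H\in\mathsf U_0$.

**Theorem 1.** *If $g\le g_c$, then every $e^{t\mathcal L_g}$ is a limit of LOCC channels, and all six capacities vanish. If $g>g_c$, then all six are positive.*

**Proof.** Suppose that $g\le g_c$. A singular value decomposition of $-igc$, together with unitary mixings of the jump operators, gives

$$
-igH=\sum_ns_nL_n\otimes M_n,\qquad 0\le s_n\le1.
$$

For each $n$, form the two pairs $\sqrt{s_n/2}\,(L_n,M_n)$ and $\sqrt{s_n/2}\,(iL_n,-iM_n)$. List all these pairs as $(a_x,b_x)$. Then

$$
\sum_xa_x\otimes b_x=-igH,\qquad \sum_xa_x\otimes b_x^\dagger=0. \tag{7}
$$

These identities, and the maps $\sum_x\mathcal D[a_x]$ and $\sum_x\mathcal D[b_x]$, are invariant under a common real orthogonal transformation of the index $x$.

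Since $H$ is Hermitian, (7) implies $\sum_x(a_x+a_x^\dagger)\otimes(b_x+b_x^\dagger)=0$. Consequently the real subspaces

$$
\{(\operatorname{Tr}X(a_x+a_x^\dagger))_x:X=X^\dagger\},\qquad \{(\operatorname{Tr}Y(b_x+b_x^\dagger))_x:Y=Y^\dagger\}
$$

are orthogonal. Pass to an orthonormal basis in which each vector belongs to the first subspace or to its complement. In every resulting pair, at least one of $a_x,b_x$ is anti-Hermitian.

Consider a pair $(a,b)$ with $b^\dagger=-b$; the other case is symmetric. The operators

$$
\tfrac1{\sqrt2}\big(\sqrt{I-\tau a^\dagger a}\pm\sqrt\tau\,a\big)\otimes e^{\pm\sqrt\tau\,b}
$$

describe a measurement by Alice followed by a unitary of Bob. This LOCC channel maps $\rho$ to

$$
\rho+\tau\big(\mathcal D[a](\rho)+\mathcal D[b](\rho)\big)+\tau\big(ab\rho+a\rho b^\dagger+\mathrm{h.c.}\big)+O(\tau^2).
$$

Compose these channels over all pairs, and add the unused local dissipation, which has nonnegative weights because $s_n\le1$. By (7), the result is $\mathrm{id}+\tau\mathcal L_g+O(\tau^2)$. Its powers converge to $e^{t\mathcal L_g}$. The output of any protocol is therefore separable, or PPT under PPT assistance. Fact (F1) gives $K\le1/(1-\varepsilon)$.

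Conversely, suppose that $Q=0$. By (6), (F3), and Lemma 2, we have $g^2|h|^2\le\alpha\beta$ for all $f_A,f_B$ vanishing on $I$. Hence $gh$ is a well-defined bilinear form, of norm at most one, in the vectors $(f_A(L_j))_j$ and $(f_B(M_k))_k$. Extend it to a matrix $c$ with $\|c\|\le1$. The operator $gH-\sum c_{jk}L_j\otimes M_k$ has vanishing partial traces and is annihilated by every such $f_A\otimes f_B$. It is therefore zero, and $g\le g_c$. ∎

In particular, no generator (1) produces secret key, or PPT-assisted entanglement, without also producing LOCC-distillable entanglement.

## IV. Entanglement and secret key from error-corrected interactions

In this section, we determine the linear term of $Q$ and $P$. The main step is to show that approximate error correction, even with unbounded memories, does no better at this order than exact error correction.

### A. Error-corrected entangling rate

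Let $|\psi\rangle=\sum_{i=1}^D\sqrt{p_i}|u_i\rangle|v_i\rangle$, with $p_i>0$, be a Schmidt decomposition of a state of the systems and memories. Define unital completely positive maps into the $D\times D$ matrices by

$$
\phi_A(a)_{ij}=\langle u_i|a|u_j\rangle,\qquad \phi_B(b)_{ij}=\langle v_i|b|v_j\rangle.
$$

Fix a decomposition $H=\sum_na_n\otimes b_n$ with Hermitian factors, and put $\omega_{ij}=\ln(p_j/p_i)$. First-order perturbation of the Schmidt coefficients gives the entangling rate [2, 5]

$$
\begin{aligned}
\Lambda(\psi)&:=\frac{d}{dt}E(e^{-itH}\psi)\Big|_{t=0}=\sum_n\ell(\phi_A(a_n),\phi_B(b_n)),\\
\ell(X,Y)&:=\sum_{i,j}\sqrt{p_ip_j}\,\omega_{ij}\operatorname{Im}(X_{ij}Y_{ij}).
\end{aligned} \tag{8}
$$

Eigenvalues of the reduced state that vanish at $t=0$ are $O(t^2)$, so they do not contribute.

Put $m_q=\max_{\omega\ge0}\omega^q/\cosh(\omega/2)$; numerically, $m_1\approx1.3255$. Since $2\sqrt{p_ip_j}\cosh(\omega_{ij}/2)=p_i+p_j$, every Hermitian $X$ satisfies

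$$
\sum_{i,j}\sqrt{p_ip_j}\,|\omega_{ij}|^q|X_{ij}|^2\le m_q\|X\|^2. \tag{9}
$$

Write $\|X\|_\psi^2=\sum_{i,j}\sqrt{p_ip_j}|X_{ij}|^2$. For Hermitian $X,Y$, the Cauchy–Schwarz inequality yields

$$
|\ell(X,Y)|\le m_1\|X\|\|Y\|,\qquad |\ell(X,Y)|\le\sqrt{m_2}\,\|X\|_\psi\|Y\|. \tag{10}
$$

**Definition 2 (Error-corrected entangling rate).** An *exact code* for Alice is an isometry $V_A$ into $A$ and a memory such that $V_A^\dagger sV_A$ is a scalar for every $s\in\mathsf S_A$. Exact codes for Bob are defined likewise. Let $\kappa_{\rm lin}$ be the supremum of $\Lambda(\psi)$ over all exact codes and all states $\psi$ in the range of $V_A\otimes V_B$.

By (8), this rate depends only on the compressed Hamiltonian $\bar H$ and the logical state.

**Proposition 1.** *We have $\kappa_{\rm lin}>0$ if and only if $H\notin\mathsf U_2$. For Hermitian $a,b$ and $H=a\otimes b$,*

$$
\kappa_{\rm lin}=m_1\operatorname{dist}(a,\mathsf S_A)\operatorname{dist}(b,\mathsf S_B), \tag{11}
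$$

*where distances are in the operator norm.*

**Proof.** If $H\in\mathsf U_2$, every such compression $\bar H$ is local, so $\kappa_{\rm lin}=0$.

For the lower bounds, we use the codes of [14]. A Hermitian functional $f$ of norm one that vanishes on $\mathsf S_A$ has the form $f(X)=\frac12\operatorname{Tr}(\sigma_+-\sigma_-)X$, with states $\sigma_\pm$. Purify these states with orthogonal supports in the memory. The purifications span an exact code on which $X$ compresses to $f(X)Z$ plus a scalar, where $Z$ is the Pauli operator. Two such codes give $\bar H=(f_A\otimes f_B)(H)\,Z\otimes Z$ plus local terms.

Local unitaries turn $Z\otimes Z$ into either sign of the Pauli product $X\otimes Y$. For a two-level Schmidt state, (8) then gives $\omega/\cosh(\omega/2)$. Hence

$$
\kappa_{\rm lin}\ge m_1|(f_A\otimes f_B)(H)|.
$$

These product functionals span the annihilator of $\mathsf U_2$, which proves positivity for $H\notin\mathsf U_2$. For $H=a\otimes b$, Hahn–Banach duality gives the lower bound in (11). For the upper bound, subtract the nearest Hermitian elements of $\mathsf S_A$ and $\mathsf S_B$ from $a$ and $b$. This leaves (8) unchanged on exact codes, and (10) applies. ∎

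For a frame operator $F_y$ of either party, put $X_y=\phi(F_y^\dagger F_y)-\langle F_y^\dagger F_y\rangle_\psi I$, where $\phi$ is that party's map. Define

$$
\Delta(\psi)=\sum_y\|X_y\|_\psi^2,
$$

with the sum over both parties. It vanishes precisely when both local supports of $\psi$ are exact codes.

**Lemma 4.** *For every $\eta>0$ there is a $\delta>0$, independent of the memory dimensions, such that $\Delta(\psi)\le\delta$ implies $\Lambda(\psi)\le\kappa_{\rm lin}+\eta$.*

The proof is in Appendix A.

### B. The linear term of the capacities

**Theorem 2.** *For every $g>0$, we have $Q\ge\kappa_{\rm lin}g$. Moreover,*

$$
\lim_{g\to0}\frac Qg=\lim_{g\to0}\frac Pg=\kappa_{\rm lin}.
$$

**Proof.** An exact code satisfies the Knill–Laflamme conditions [21] for the errors $\{I,L_j\}$. There is thus a recovery with $R_0=V_A^\dagger$ for which every $R_lL_jV_A$ is a scalar. Lemma 1 then produces the noiseless generator $-ig[\bar H,\cdot\,]$. If $\Lambda(\psi)>0$, this generator has positive capacity by Theorem 1. Letting $t\to0$ in (4) gives $Q\ge g\Lambda(\psi)$.

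For the converse, we first show that

$$
P\le r(g):=\sup_\psi\big[g\Lambda(\psi)-c\,\Delta(\psi)^2\big], \tag{12}
$$

where $c>0$ depends only on the jump operators.

Apply to $\psi$ Bob's instrument with Kraus operators $\sqrt\tau F_y$ and $(I-\tau\sum_yF_y^\dagger F_y)^{1/2}$. In her Schmidt basis, Alice's state is $\varrho=\operatorname{diag}(p_i)$. Outcome $y$ has probability $q_y=\tau\langle F_y^\dagger F_y\rangle_\psi$. It leaves her a state $\varrho_y$ with

$$
q_y(\varrho_y-\varrho)=\tau\varrho^{1/2}X_y^T\varrho^{1/2}.
$$

The decrease in average entanglement is the average of $D(\varrho_y\|\varrho)$ over all outcomes. By Pinsker's inequality, it is at least

$$
\tau\sum_y\frac{\|\varrho^{1/2}X_y\varrho^{1/2}\|_1^2}{2\|F_y\|^2}\ \ge\ \tau\sum_y\frac{\|X_y\|_\psi^4}{2\|F_y\|^6}.
$$

Here we used $\|X_y\|_\psi^2\le\|X_y\|\,\|\varrho^{1/2}X_y\varrho^{1/2}\|_1$ and $\|X_y\|\le\|F_y\|^2$.

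Next apply Alice's corresponding instrument, and then $e^{-ig\tau H}$. With probability $1-O(\tau)$, neither instrument jumps, and the state moves by $O(\tau)$. For fixed memory dimensions, $\|X_y\|_\psi$ and $\Lambda(\psi)$ are uniformly continuous in $\psi$. Indeed, they can be expressed through the square roots of the reduced states and the vector $(\ln\varrho)|\psi\rangle$, all of which are continuous. The average change in entanglement over the three steps is therefore at most $\tau r(g)+o(\tau)$, uniformly in $\psi$, for a suitable $c$.

With the outcomes discarded, these steps form a channel $\mathrm{id}+\tau\mathcal L_g+O(\tau^2)$. Applying the estimate to an optimal pure-state decomposition shows that this channel increases $E_F$ by at most $\tau r(g)+o(\tau)$. The measure $E_F$ is continuous in fixed dimension, is an LOCC monotone, and dominates the relative entropy of entanglement [22]. Letting $\tau\to0$ in any fixed protocol, and applying data processing to (F1), gives

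$$
(1-\varepsilon)\ln K-\ln2\le E_F(\omega)\le Tr(g).
$$

This proves (12).

By (10), $\Lambda\le\Lambda_0:=m_1\sum_n\|a_n\|\|b_n\|$. Lemma 4 now gives

$$
r(g)\le\max\{g(\kappa_{\rm lin}+\eta),\ g\Lambda_0-c\delta^2\}.
$$

For small $g$, the second entry is negative. Since $\eta$ is arbitrary and $Q\le P$, the theorem follows. ∎

## V. Weak-coupling laws

In this section, we treat interactions that error correction cannot protect, and we complete the proof of (2).

### A. A strong converse by interpolation

We allow generators that do not preserve the trace:

$$
\mathcal G(\rho)=G\rho+\rho G^\dagger+\sum_xJ_x\rho J_x^\dagger. \tag{13}
$$

Let $\lambda(\mathcal G)$ be the largest eigenvalue of $G+G^\dagger+\sum_xJ_x^\dagger J_x$. The completely positive map $e^{t\mathcal G}$ multiplies the trace of a positive operator by at most $e^{t\lambda(\mathcal G)}$.

Call $\mathcal G$ *separable* if $e^{t\mathcal G}$ has product Kraus operators for every $t\ge0$. Maps with product Kraus operators form a closed cone that is closed under composition. By the product formula, sums of separable generators are separable. In particular, (13) is separable if $G$ is a sum of local operators and each $J_x$ is a product operator.

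Define

$$
\mu(\mathcal G)=\inf\{\lambda(\mathcal G+\mathcal F):\ \mathcal F\text{ completely positive},\ \mathcal G+\mathcal F\text{ separable}\}.
$$

This is an infinitesimal form of the domination behind max-relative entropy bounds [1, 23]. If $\mathcal G'$ is separable and the Choi operator of $\mathcal G-\mathcal G'$ has norm at most $\epsilon$, then

$$
\mu(\mathcal G)\le\lambda(\mathcal G)+2\epsilon\dim(AB). \tag{14}
$$

To see this, take $\mathcal F=\epsilon\operatorname{Tr}(\cdot)I-(\mathcal G-\mathcal G')$. Its Choi operator lies between $0$ and $2\epsilon I$, and $\operatorname{Tr}(\cdot)I$ has product Kraus operators.

Complex interpolation is an established tool for entropy inequalities [16]. Here we apply it to the acceptance probability of a whole protocol.

**Lemma 5.** *Let $\mathcal G_\zeta$ have the form (13), with $G(\zeta)$ and $J_x(\zeta)$ entire and $\mathcal G_0=\mathcal L_g$. Fix $\delta>0$. Suppose that $\lambda(\mathcal G_\zeta)$ is bounded above on the strip $-\delta\le\operatorname{Re}\zeta\le1$. Suppose also that $\lambda(\mathcal G_\zeta)\le\lambda_0$ on its left edge and $\mu(\mathcal G_\zeta)\le\mu_1$ on its right edge. Then every $(T,K,\varepsilon)$ protocol of Section II B satisfies*

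$$
\ln K\le T\Big(\mu_1+\frac{\lambda_0}\delta\Big)+\frac{1+\delta}\delta\ln\frac1{1-\varepsilon}.
$$

*In particular, $\widetilde C\le\mu_1+\lambda_0/\delta$.*

**Proof.** Run the protocol with $\mathcal G_\zeta$ in place of $\mathcal L_g$. Let $p(\zeta)$ be the trace of the final operator against the projector in (F1). Then $p(0)\ge1-\varepsilon$ and $p(\zeta)\le e^{T\lambda(\mathcal G_\zeta)}$.

For completely positive $\mathcal F$, Duhamel's formula shows that $e^{t(\mathcal G+\mathcal F)}-e^{t\mathcal G}$ is completely positive. If $\mathcal G_\zeta+\mathcal F$ is separable, the final operator is thus dominated by a separable operator, or by a PPT operator under PPT assistance. The dominating operator has trace at most $e^{T\lambda(\mathcal G_\zeta+\mathcal F)}$. Hence $p(\zeta)\le e^{T\mu_1}/K$ on the right edge.

Now adjoin an auxiliary qubit in the unnormalized state $|0\rangle+|1\rangle$. Run the protocol with the operators $G(\zeta)\oplus G(0)$ and $J_x(\zeta)\oplus J_x(0)$. Tracing against the projector leaves a positive $2\times2$ matrix with diagonal entries $p(\zeta)$ and $p(0)$. Its upper off-diagonal entry $F(\zeta)$ is entire, and

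$$
F(0)=p(0),\qquad |F(\zeta)|^2\le p(\zeta)p(0).
$$

Thus $F$ is bounded on the strip. With $\theta=\delta/(1+\delta)$, Hadamard's three-lines theorem gives

$$
p(0)\le e^{(1-\theta)T\lambda_0}\big(e^{T\mu_1}/K\big)^\theta.
$$

Rearranging proves the claim. ∎

The constant family, together with (14) for $\mathcal G'=\mathcal L_0$, already gives

$$
\widetilde C=O(g)\qquad\text{for every }H. \tag{15}
$$

**Definition 3.** List the jump operators of both parties as $J_x$. Put $\mathsf W_x=\mathsf K_A\otimes\mathsf B$ if $J_x$ is Alice's, and $\mathsf W_x=\mathsf A\otimes\mathsf K_B$ if it is Bob's. Define

$$
\kappa_{\log}=\min\Big\{\Big\|\sum_xW_x^\dagger W_x\Big\|:\ W_x\in\mathsf W_x,\ \ \sum_xJ_x^\dagger W_x-iH\in\mathsf U_1\Big\}. \tag{16}
$$

This is a semidefinite program, modeled on the minimization over Kraus representations in [13, 14]. Since $\mathsf S_A=\mathsf K_A+\sum_jL_j^\dagger\mathsf K_A$, and likewise for Bob, it is feasible exactly when $H\in\mathsf U_2$. Its value is zero exactly when $H\in\mathsf U_1$.

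**Proposition 2.** *If $H\in\mathsf U_2$, then as $g\to0$,*

$$
\widetilde C\le\kappa_{\log}\,g^2\ln(1/g^2)+O(g^2).
$$

**Proof.** Take optimal $W_x$, and put $Y=\sum_xJ_x^\dagger W_x$ and $N=\sum_xW_x^\dagger W_x$. For $g<1$ and $z=g^\zeta$, define

$$
\begin{aligned}
J_x(\zeta)&=J_x+(z-1)gW_x,\\
G(\zeta)&=-\tfrac12\sum_xJ_x^\dagger J_x-igH+(z-1)(g^2N-gY).
\end{aligned}
$$

At $\zeta=0$, this is $\mathcal L_g$. Direct expansion gives

$$
G(\zeta)+G(\zeta)^\dagger+\sum_xJ_x(\zeta)^\dagger J_x(\zeta)=(|z|^2-1)g^2N.
$$

Thus $\lambda$ is bounded on the strip and nonpositive on the right edge. We may take $\lambda_0=(g^{-2\delta}-1)g^2\kappa_{\log}$.

On the right edge, $|z|=g$. Uniformly on that edge,

$$
\mathcal G_\zeta(\rho)=\mathcal L_0(\rho)+g\Big[(Y-iH)\rho-\sum_xW_x\rho J_x^\dagger+\mathrm{h.c.}\Big]+O(g^2).
$$

By the constraints in (16), the bracket is a sum of terms $(c\otimes M_\mu)\rho(I\otimes M_\nu)^\dagger$ with $c\in\mathsf A$, their analogues with the parties exchanged, and their adjoints. As before, $M_0=I$. By the polarization property of (3), the terms of the first kind sum to

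$$
\sum_y(c_y\otimes F_y)\rho(I\otimes F_y)^\dagger
$$

for some $c_y\in\mathsf A$ independent of $g$.

Write $\mathcal L_0$ in terms of frame operators. Replace each of Bob's jump operators $I\otimes F_y$ by $(I+gc_y)\otimes F_y$, make the analogous replacement for Alice, and leave the local operator $G$ unchanged. The resulting generator is separable and differs from $\mathcal G_\zeta$ by $O(g^2)$. By (14), we may take $\mu_1=O(g^2)$, independently of $\delta$. Apply Lemma 5 and let $\delta\to0$. ∎

### B. Achievable rates

**Proposition 3.** *If $H\notin\mathsf U_0$, then $Q=\Omega(g^2)$ as $g\to0$.*

**Proof.** The operator $H$ lies outside $\operatorname{span}\{L_j\}\otimes\operatorname{span}\{M_k\}$. After exchanging the parties if necessary, there are thus functionals in (5) with $h\ne0$ and $\alpha=0$. Let $\rho(t,g)$ be the state in Lemma 3.

At $g=0$, Alice's qubit stays in $|0\rangle$. The block $\langle1|\rho|0\rangle_A$ is therefore divisible by $g$. The block $\langle1|\rho|1\rangle_A$ is divisible by $g^2$, because it is positive for both signs of $g$. With $\Gamma=\operatorname{diag}(1,1/g)$ acting on Alice's qubit, $\sigma(t,g)=\Gamma\rho(t,g)\Gamma$ is consequently entire in $(t,g)$. By (6), at $g=0$,

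$$
\sigma_{11,00}=-iht+O(t^2),\qquad \sigma_{10,10}=O(t^2),\qquad \sigma_{01,01}=O(t).
$$

Fix a small $t>0$ for which the normalization of $\sigma(t,0)$ satisfies (F3). For all small $g$, the normalization of $\sigma(t,g)$ then has distillable entanglement at least some $c>0$.

Alice obtains this state from $\rho(t,g)$ with the filter $g\Gamma$. It succeeds with probability $g^2\operatorname{Tr}\sigma\ge g^2$. Lemma 2 gives $Q\ge cg^2/t$. ∎

The logarithm arises when the interaction creates pairs of excitations that neither bath can imitate. The next lemma counts these pairs.

**Lemma 6.** *Consider a two-qubit generator (1) whose jump operators annihilate $|0\rangle$. Put $h=\langle11|H|00\rangle$ and $\gamma=\sum_x\|J_x|11\rangle\|^2$. Take the input $|\psi\rangle\propto|00\rangle+g\xi_0|11\rangle$, and let $\xi_t$ solve $\dot\xi_t=-ih-\gamma\xi_t/2$. For fixed $t$ and $\xi_0$, the output satisfies, as $g\to0$,*

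$$
S(A)-S(AB)=\big(|\xi_t|^2-n_t\big)g^2\ln(1/g^2)+O(g^2), \tag{17}
$$

*where $n_t$ is independent of $g$. If $\xi_0=0$, or if Alice has no jump operators, then $n_t=O(t^3)$.*

**Proof.** Let $G=-igH-\frac12\sum_xJ_x^\dagger J_x$. The no-jump vector is

$$
|\varphi_t\rangle=e^{tG}|\psi\rangle=|00\rangle+g|\chi_t\rangle+O(g^2),
$$

where $\langle11|\chi_t\rangle=\xi_t$ and the other components of $\chi_t$ are $O(t)$. By Duhamel's formula, the output is $|\varphi_t\rangle\langle\varphi_t|+g^2\nu+O(g^3)$, with

$$
\nu=\int_0^te^{(t-s)\mathcal L_0}\Big(\sum_xJ_x|\chi_s\rangle\langle\chi_s|J_x^\dagger\Big)ds.
$$

In fixed dimension, a state with $1-\operatorname{Tr}\rho^2=2qg^2+O(g^3)$ has largest eigenvalue $1-qg^2+O(g^3)$. Its entropy is therefore $qg^2\ln(1/g^2)+O(g^2)$. Writing $\nu_{ab}=\langle ab|\nu|ab\rangle$, the values of $q$ for Alice's state and the joint state are

$$
q_A=|\xi_t|^2+\nu_{10}+\nu_{11},\qquad q_{AB}=\nu_{01}+\nu_{10}+\nu_{11}.
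$$

This proves (17) with $n_t=\nu_{01}$.

If $\xi_0=0$, then $\chi_s=O(s)$ and $\nu=O(t^3)$. If Alice has no jump operators, only the component $\langle0|_A\chi_s\rangle=O(s)$ contributes to $\nu_{01}$. ∎

**Proposition 4.** *If $H\notin\mathsf U_1$, then $Q=\Omega(g^2\ln(1/g))$ as $g\to0$.*

**Proof.** There are functionals vanishing on $\mathsf K_A$ and $\mathsf K_B$ with $h\ne0$. They have $\alpha=\beta=0$. Apply Lemma 3, and then Lemma 6 with $\xi_0=0$. The coefficient in (17) is $|h|^2t^2+O(t^3)$, which is positive for a small fixed $t$. Now use (F2) and Lemma 2. ∎

### C. The four laws

**Theorem 3.** *Fix finite-dimensional $H$, $L_j$, and $M_k$. As $g\to0$, each of $Q,P,Q_{\rm PPT},\widetilde Q,\widetilde P,\widetilde Q_{\rm PPT}$ obeys (2). In the first case, the threshold is $g_c$.*

**Proof.** Every capacity lies between $Q$ and $\widetilde C$. The first case is Theorem 1. The second follows from Propositions 2 and 3, because $\kappa_{\log}=0$ on $\mathsf U_1$. The third follows from Propositions 2 and 4. The fourth follows from Proposition 1, Theorem 2, and (15). ∎

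All four laws occur for the two-qubit Ising interaction $H=Z\otimes Z$. In the table, each party has one jump operator, equal to the listed operator multiplied by $\sqrt{\gamma_A}$ or $\sqrt{\gamma_B}$.

| Alice \ Bob | Bit flip, $X$ | Decay, $\sigma_-$ | Dephasing, $Z$ |
|---|---|---|---|
| Bit flip, $X$ | $\Theta(g)$ | $\Theta(g^2\ln(1/g))$ | $\Theta(g^2)$ |
| Decay, $\sigma_-$ | $\Theta(g^2\ln(1/g))$ | $\Theta(g^2\ln(1/g))$ | $\Theta(g^2)$ |
| Dephasing, $Z$ | $\Theta(g^2)$ | $\Theta(g^2)$ | $0$ iff $g^2\le\gamma_A\gamma_B$ |

**Remark 1.** Let $H\notin\mathsf U_1$, and take the functionals used in Proposition 4. One round of encoding, evolution, and recovery turns $|00\rangle$ into a state with squared fidelity $\frac12+g|h|t+O(t^2)$ with a Bell state. By Propositions 1 and 2 of [1], both $R^{2\to2}_{\max}(e^{t\mathcal L_g})$ and $E^{2\to2}_{\max}(e^{t\mathcal L_g})$ are then at least $2g|h|t+O(t^2)$. Their short-time rates are thus $\Omega(g)$. On $\mathsf U_2\setminus\mathsf U_1$, they exceed the capacities by a factor of order at least $1/(g\ln(1/g))$.

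## VI. Coherent access to a memory cell

Suppose that Alice's system is noiseless and $H=a\otimes b$. The eigenvalue of $a$ then selects the channel that acts on Bob's probe. This is a continuous-time instance of the coherent memory cells of [1]. Equation (11) gives the linear coefficient of $Q$ and $P$. In this section, we find the logarithmic coefficient for every such cell, and the quadratic coefficient for dephasing.

### A. The logarithmic coefficient

**Theorem 4.** *Suppose that Alice has no jump operators and $H=a\otimes b$, with $a,b$ Hermitian. Let the extreme eigenvalues of $a$ differ by $2s>0$, and let $b\in\mathsf S_B\setminus\mathsf K_B$. As $g\to0$, all six capacities equal $(\kappa_{\log}+o(1))\,g^2\ln(1/g^2)$, and*

$$
\kappa_{\log}=s^2\min\Big\{\Big\|\sum_kw_k^\dagger w_k\Big\|:\ w_k\in\mathsf K_B,\ \ \sum_kM_k^\dagger w_k-ib\in\mathsf K_B\Big\}. \tag{18}
$$

**Proof.** Shift $a$ and absorb $s$ into $b$, so that the extreme eigenvalues of $a$ are $\pm1$. Let $\kappa$ be the right side of (18). The choice $W_k=a\otimes w_k$ shows that $\kappa_{\log}\le\kappa$. By Proposition 2, it suffices to achieve the coefficient $\kappa$.

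*Step 1: duality.* The minimax theorem gives

$$
\kappa=\sup_\sigma\min_w\operatorname{Tr}\Big[\sigma\sum_kw_k^\dagger w_k\Big].
$$

The inner minimum is nonnegative and concave in the state $\sigma$, so we may restrict to $\sigma>0$. Fix such a state and a purification $|u\rangle$. Let $\Pi$ project onto $\mathsf N=\mathsf K_B|u\rangle$.

The map $X\mapsto X|u\rangle$ is injective. The inner problem is therefore to minimize $\sum_k\|x_k\|^2$ over $x_k\in\mathsf N$, subject to

$$
(I-\Pi)\Big(\sum_kM_k^\dagger x_k-ib\,u\Big)=0.
$$

By least-squares duality, its value is $|\langle v|b|u\rangle|^2/\gamma_v$ for some unit vector $v\perp\mathsf N$, where $\gamma_v=\sum_k\|\Pi M_kv\|^2>0$.

*Step 2: a code.* We adapt the perturbative codes of [15]. Shift and unitarily mix the $M_k$, discarding zero operators, so that $M_ku=\sqrt{d_k}\,e_k$ for an orthonormal basis $e_0=u,e_1,\dots,e_r$ of $\mathsf N$. Here $M_0=I$ and every $d_k>0$. These changes preserve $\gamma_v$, because $\Pi v=0$.

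Add a flag qubit and define

$$
V|0\rangle=|u,0\rangle,\qquad V|1\rangle=\sqrt{1-\epsilon^2}\,|u,1\rangle+\epsilon|v,0\rangle.
$$

The components of $M_kV|1\rangle$ orthogonal to $\mathsf N\otimes|0\rangle$ are

$$
\sqrt{(1-\epsilon^2)d_k}\,|e_k,1\rangle+\epsilon|(I-\Pi)M_kv,0\rangle,\qquad 0\le k\le r.
$$

Their Gram matrix is $\operatorname{diag}(d_k)+O(\epsilon^2)$. Orthonormalize them in order, obtaining $\tilde e_0=V|1\rangle,\tilde e_1,\dots,\tilde e_r$. Set

$$
R_l=|0\rangle\langle e_l,0|+|1\rangle\langle\tilde e_l|,
$$

so that $R_0=V^\dagger$, and complete these operators to a channel. The additional Kraus operators annihilate every $M_kV$. For $l\le r$,

$$
R_lM_kV=\sqrt{d_k}\,\delta_{kl}I+\epsilon\langle e_l|M_k|v\rangle\,|0\rangle\langle1|+O(\epsilon^2)\,|1\rangle\langle1|.
$$

After the scalars are removed, these jump operators annihilate $|0\rangle$.

Alice encodes a qubit in two extreme eigenvectors of $a$, in a basis where $a$ acts as the Pauli operator $X$. Lemma 1 now gives a generator as in Lemma 6, with Alice noiseless and

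$$
h=\epsilon\langle v|b|u\rangle,\qquad \gamma=\epsilon^2\gamma_v+O(\epsilon^4).
$$

Its capacity is positive by Theorem 1.

*Step 3: recycling.* Take $\xi_0=-ih/\gamma$. Then $|\xi_t|^2-|\xi_0|^2=t|h|^2/\gamma+O(t^2)$. The input has $E(\psi)=|\xi_0|^2g^2\ln(1/g^2)+O(g^2)$. Combining (4), (F2), and (17) gives

$$
\liminf_{g\to0}\frac{Q}{g^2\ln(1/g^2)}\ge\frac{|h|^2}{\gamma}-O(t).
$$

Let $t\to0$, then let $\epsilon\to0$, and finally take the supremum over $\sigma$. ∎

For example, let $H=Z\otimes Z$, and let the only jump operator be Bob's $M=\sqrt\gamma\,|0\rangle\langle1|$. The only feasible point in (18) is $w=-2iM/\gamma$. All six capacities are therefore asymptotic to $(4/\gamma)\,g^2\ln(1/g^2)$.

### B. A dephasing memory cell

**Proposition 5.** *Let $H=Z\otimes Z$, and let the only jump operator be $\sqrt\gamma\,Z_B$. All six capacities are at most $g^2/(2\gamma)$ for every $g$, and are asymptotic to this value as $g\to0$.*

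**Proof.** In Lemma 5, take

$$
J(\zeta)=\sqrt\gamma\,Z_B-\frac{ig\zeta}{2\sqrt\gamma}Z_A,\qquad
G(\zeta)=-\frac\gamma2+\frac{g^2\zeta^2}{8\gamma}-ig\Big(1-\frac\zeta2\Big)Z_AZ_B.
$$

Then $G+G^\dagger+J^\dagger J=(\operatorname{Re}\zeta)^2g^2/(2\gamma)$.

Write $J=a+b$ for its parts on $A$ and $B$. On $\operatorname{Re}\zeta=1$, we have $|1-\zeta/2|=|\zeta/2|$. The nonlocal part of $G$ is therefore $u^2\,a\otimes b$ for some phase $u$. The product Kraus operators

$$
\tfrac1{\sqrt2}(I\pm\sqrt\tau\,ua)\otimes(I\pm\sqrt\tau\,ub)
$$

generate $\mathcal G_\zeta$ up to a scalar, so $\mathcal G_\zeta$ is separable. Lemma 5 gives $\widetilde C\le(1+\delta)g^2/(2\gamma)$, and we let $\delta\to0$.

For achievability, we use a known result on phase estimation [24]. Suppose that each of $n$ qubits has its coherences multiplied by $\eta<1$ and is rotated by $e^{-i\varphi Z/2}$. There are input states whose quantum Fisher information about $\varphi$ is $\mathcal I_n=(1+o(1))\,n\eta^2/(1-\eta^2)$.

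Bob exposes each qubit of such a state for time $t$, while Alice keeps one qubit prepared in $|+\rangle$. Here $\eta=e^{-2\gamma t}$ and $\varphi=\pm2gt$. The noise commutes with the interaction. Hence $S(B)-S(AB)$ is the Holevo information of the two rotated states of Bob. Applying a measurement that attains the Fisher information shows that it is at least $2\mathcal I_ng^2t^2-o(g^2)$. By (F2),

$$
\liminf_{g\to0}\frac Q{g^2}\ge\lim_{n\to\infty}\frac{2t\,\mathcal I_n}n=\frac{2t}{e^{4\gamma t}-1}.
$$

The right side tends to $1/(2\gamma)$ as $t\to0$. ∎

## VII. Discussion

We have classified the weak-coupling entanglement and secret-key-agreement capacities of all finite-dimensional interactions with independent Markovian baths, under fast control and with noiseless memories. The linear and quadratic spans of the jump operators determine which of four laws applies. Replacing entanglement by key, allowing PPT assistance, or tolerating a fixed error changes the capacity by at most a constant factor as $g\to0$.

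Several constants remain undetermined. Theorem 2 gives the linear coefficient for $Q$ and $P$ only. Outside the setting of Theorem 4, we have shown only that $\kappa_{\log}$ is an upper bound on the logarithmic coefficient. We have found the quadratic coefficient only for the cell in Proposition 5. It would also be of interest to determine how the capacities vanish as $g$ decreases to a positive threshold, and to extend the classification to a common bath or to oscillators with an energy constraint.

## Appendix A: Proof of Lemma 4

We keep the $p_i$ fixed and modify $\phi_A,\phi_B$ into unital completely positive maps that are scalar on $\mathsf S_A,\mathsf S_B$. We describe the steps for $\phi=\phi_B$ and carry them out on both sides. All constants are independent of $D$. Put $\varrho=\operatorname{diag}(p_i)$, fix $\Omega>0$ and $0<\epsilon<1$, and assume that

$$
\Delta(\psi)\le\delta:=\epsilon^4/\cosh(\Omega/2).
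$$

*Step 1: remove entries between very different Schmidt coefficients.* The matrix $f_{ij}=\max\{0,1-|\omega_{ij}|/\Omega\}$ has unit diagonal. It is positive semidefinite, because the triangle function is positive definite. The entrywise product $\phi'(b)=f\circ\phi(b)$ is therefore unital and completely positive.

Since $1-f_{ij}^2\le2|\omega_{ij}|/\Omega$, inequality (9) shows that this replacement on both sides changes (8) by $O(1/\Omega)$. Put $X_y'=f\circ X_y$ and $\Sigma=\sum_y(X_y')^2$, with the sum over Bob's frame operators. Only entries with $|\omega_{ij}|\le\Omega$ survive, so

$$
\operatorname{Tr}\varrho\Sigma\le\cosh(\Omega/2)\,\Delta(\psi)\le\epsilon^4.
$$

*Step 2: pass to the operator norm.* Let $\Pi$ be the spectral projector of $\Sigma$ for $[0,\epsilon^2]$. Then $\operatorname{Tr}\varrho\Pi^\perp\le\epsilon^2$ and $\|\Pi X_y'\Pi\|\le\epsilon$. Define the unital completely positive map

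$$
\phi''(b)=\Pi\phi'(b)\Pi+\langle b\rangle_\psi\Pi^\perp.
$$

For any matrix $Y$, the Cauchy–Schwarz inequality gives

$$
\|Y\Pi^\perp\|_\psi^2\le\|\varrho^{1/2}Y\Pi^\perp\|_2\,\|Y\Pi^\perp\varrho^{1/2}\|_2\le\epsilon\|Y\|^2.
$$

The norm $\|\cdot\|_\psi$ is invariant under adjoints. Hence $\|\phi''(b)-\phi'(b)\|_\psi\le3\sqrt\epsilon\,\|b\|$. By (10), this step changes (8) by $O(\sqrt\epsilon)$. Moreover,

$$
\big\|\phi''(F_y^\dagger F_y)-\langle F_y^\dagger F_y\rangle_\psi I\big\|\le\epsilon. \tag{A1}
$$

*Step 3: make the code exact.* Let $\pi$ be the Hilbert–Schmidt projection onto $\mathsf S_B$, and put

$$
\Theta(b)=\phi''(\pi b)-\langle\pi b\rangle_\psi I.
$$

This map preserves Hermiticity and satisfies $\Theta(I)=0$. The $F_y^\dagger F_y$ span $\mathsf S_B$. By (A1), the Choi operator of $\Theta$ thus has norm at most $C\epsilon$, for a constant $C$. The map

$$
\phi'''(b)=\frac{\phi''(b)-\Theta(b)+C\epsilon\operatorname{Tr}(b)\,I}{1+C\epsilon\dim B}
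$$

is consequently unital and completely positive. It is scalar on $\mathsf S_B$, and it differs from $\phi''$ by $O(\epsilon)$ in norm.

By Stinespring's theorem, $\phi'''(b)=V_B^\dagger(b\otimes I)V_B$ for an isometry $V_B$, which is an exact code. Construct $V_A$ in the same way. The state $(V_A\otimes V_B)\sum_i\sqrt{p_i}|ii\rangle$ has entangling rate (8), evaluated with the modified maps. Therefore

$$
\Lambda(\psi)\le\kappa_{\rm lin}+O(1/\Omega)+O(\sqrt\epsilon).
$$

Choosing $\Omega$ large and $\epsilon$ small completes the proof. ∎
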